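\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\p}{\textup{P}}
\newcommand{\pinfo}{\textup{P}_1}
\newcommand{\hash}{\textup{HASH}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Nearly maximal non-additivity in classical-quantum wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikku, Berta and Renes showed that a single quantum receiver can make the private information of a wiretap channel with classical input non-additive, and asked how large the effect can be. We show that it can account for almost the whole capacity. For a quantum legitimate receiver and a classical adversary, and for any $n$ and $\delta>0$, we construct channels whose private information is exactly zero for $n$ uses, but whose private capacity is at least $(1-\delta)\log d$. Here the dimension $d$ of the legitimate output can be arbitrarily large, and for fixed $n$ and $\delta$ the alphabets have size polynomial in $d$. For a classical legitimate receiver and a quantum adversary, we construct channels with any prescribed non-private capacity $R$, private capacity at least $R-\delta$, and $n$-use private information at most $\delta$. In this second case we obtain exactly zero private information only for channels of small capacity.
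\end{abstract}

\section{Introduction}\label{sec:intro}

Once a capacity formula is known to need regularization, one would like to know whether its first few terms still approximate the capacity. For fully quantum channels there are strong negative results. No fixed number of uses detects positive quantum capacity~\cite{cubitt}, and a channel with very small Holevo information can have very large classical capacity~\cite{wang}. The private information can be superadditive over arbitrarily many uses~\cite{elkouss,lownoise}. The private capacity itself is non-additive~\cite{li}, even extensively so~\cite{smithsmolin}, and it was recently shown to admit superactivation~\cite{zhuwang,pauli}, also with separable inputs~\cite{discord}.

This paper concerns a more restricted model, in which Alice's input $X$ is classical and only one of the two outputs is quantum. With $B$ the output of the legitimate receiver Bob and $C$ that of the adversary Charlie, the private information of a wiretap channel $\cW$ and its private capacity~\cite{devetak,cai} are
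\begin{align}
\pinfo(\cW)=\max_{p_{VX}}\,I(V:B)-I(V:C)\,,\qquad \p(\cW)=\sup_{n\geq1}\tfrac1n\pinfo(\cW^{\otimes n})\,.
\end{align}
If $\chi(\cW):=\max_{p_X}I(X:B)$ denotes Bob's capacity without any privacy requirement, then
\begin{align}\label{eq:trivial}
0\leq\tfrac1n\pinfo(\cW^{\otimes n})\leq\p(\cW)\leq\chi(\cW)\leq\log|B|\,.
\end{align}
When both outputs are classical, $\p=\pinfo$~\cite{ck}. Tikku, Berta and Renes~\cite{tbr}, building on~\cite{srs}, found binary channels with $\pinfo=0<\p$ in which only Bob, or only Charlie, is quantum. The rates are small, about $3\cdot10^{-4}$ bits in their example with quantum Bob, and they left the possible magnitude of the gap open. Hayashi and Salek~\cite{hs} have since certified a two-use violation for the example with quantum Charlie and improved its rates numerically at three and four uses.

Our main result is that for a quantum Bob and a classical Charlie, the second inequality in \eqref{eq:trivial} can take up almost the entire range. For every $n$ and $\delta>0$ there are such channels, with $|B|$ arbitrarily large, for which
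\begin{align}
\pinfo(\cW^{\otimes n})=0\qquad\text{and}\qquad\p(\cW)\geq(1-\delta)\log|B|\,.
\end{align}
The channels depend on $n$ and $\delta$ and are obtained by a random construction. For a classical Bob and a quantum Charlie we prove somewhat less. The gap can again be nearly all of $\chi$, for every value of $\chi$, but our examples of large capacity have small rather than vanishing private information.

Section~\ref{sec:setting} collects notation, and Section~\ref{sec:privateinfo} develops a criterion for $\pinfo(\cW^{\otimes n})=0$. Section~\ref{sec:finger} introduces the quantum states from which the channels are built. The two theorems are stated and proved in Sections~\ref{sec:bob} and~\ref{sec:charlie}, with the longer estimates given in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Systems}

All systems are finite, and $V,X,Y,Z$ are classical. We write $[L]=\{1,\dots,L\}$, $\psi=\ket\psi\bra\psi$, and $\pi=\id/d$ for the maximally mixed state on $\mathbb C^d$. For states $\rho_x$ and a tuple $x^k$ we put $\rho_{x^k}=\rho_{x_1}\otimes\dots\otimes\rho_{x_k}$. The operator norm is $\|A\|$, and $\Var_\rho(A)=\tr\rho A^2-(\tr\rho A)^2$ for Hermitian $A$.

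\subsection{Entropies}

Logarithms are natural and $h_2$ is the binary entropy. We use the standard bounds $H(\rho)\geq-\log\tr\rho^2$ and
\begin{align}\label{eq:mix}
\sum_ip_iH(\rho_i)\leq H\Big(\sum_ip_i\rho_i\Big)\leq\sum_ip_iH(\rho_i)+H(p)\,.
\end{align}
For states in dimension $D$, the Fannes--Audenaert inequality~\cite{audenaert} implies
\begin{align}\label{eq:fannes}
|H(\rho)-H(\sigma)|\leq\tfrac12\|\rho-\sigma\|_1\log D+\log2\,.
\end{align}
For Hermitian $A$, the Bogoliubov--Kubo--Mori form is
\begin{align}
Q_\rho(A):=\int_0^1\tr[\rho^yA\rho^{1-y}A]\,dy=\sum_{i,j}\frac{\lambda_i-\lambda_j}{\log\lambda_i-\log\lambda_j}\,|A_{ij}|^2\,,
\end{align}
where the $\lambda_i$ are the eigenvalues of $\rho$, matrix elements are taken in its eigenbasis, and the quotient is extended by continuity. This form is continuous in $(\rho,A)$, and it is concave in $\rho$ by Lieb's theorem~\cite{lieb}. For $\rho>0$ and Hermitian $\Delta$, it gives the curvature of the entropy:
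\begin{align}\label{eq:curv}
J_\rho(\Delta):=-\frac{d^2}{dy^2}H(\rho+y\Delta)\Big|_{y=0}
=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,|\Delta_{ij}|^2
=\max_{A=A^\dagger}\big\{2\tr\Delta A-Q_\rho(A)\big\}\,.
\end{align}
For a classical system, $A$ becomes a real function $g$ and $Q$ becomes $\E g^2$.

\subsection{Wiretap channels}

Our channels have the form $x\mapsto\rho_x\otimes\sigma_x$, with $\rho_x$ going to Bob and $\sigma_x$ to Charlie. As in~\cite{tbr}, a channel $\cW_{BZ|X}$ with classical Charlie is called cqc, a channel $\cW_{YC|X}$ with classical Bob is called ccq, and Charlie's channel need not be the complement of Bob's. The classical outputs will mostly come from universal hashing~\cite{cw}.

\begin{definition}
Let $M$ be a power of two. Embed $X$ in the smallest field of characteristic two with at least $\max\{|X|,M\}$ elements. The channel $\hash(M)$ maps $x$ to $(h,h(x))$, where $h$ is a uniformly random affine function on this field, truncated to $\log_2M$ bits and drawn afresh at each use.
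\end{definition}

The values $h(x)$ are uniform and pairwise independent, and the output alphabet has size polynomial in $|X|$ and $M$. Suppose that a label with distribution $q$ is sent through $j$ uses, each input being an injective function of the label. The collision probability of the $j$ hash values, averaged over the functions, is at most $M^{-j}+\max q$. Jensen's inequality then gives
\begin{align}\label{eq:hash}
H(\text{hash values}\,|\,\text{hash functions})\geq\min\{j\log M,\,-\log\max q\}-\log2\,.
\end{align}

\section{Criteria for vanishing private information}\label{sec:privateinfo}

Following~\cite{tbr}, let $f_\cW(p):=I(X:B)-I(X:C)$ for the input distribution $p$. Then
\begin{align}
I(V:B)-I(V:C)=f_\cW(p_X)-\E_Vf_\cW(p_{X|V})\,.
\end{align}
Thus $\pinfo(\cW)\leq2\max|f_\cW|$, and $\pinfo(\cW)=0$ if $f_\cW$ is convex. Convexity holds if, at each $p$ of full support and in each direction, Charlie's output has at least the curvature \eqref{eq:curv} of Bob's. Comparisons of this kind are used in~\cite{belzig}, and Zhu and Wang~\cite{shadows} derive them from unbiased estimators of Bob's observables. The next lemma is a variant of their idea. Their condition involves all reference systems and forces $\p=0$, so we need one that concerns only $\pinfo$.

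\begin{lemma}\label{lem:estimator}
Let $\cW_{BZ|X}$ be a cqc channel with $\rho_x\geq e^{-\Lambda}\id$ for all $x$. Suppose that for each traceless Hermitian $A$ there is a real function $g$ of $Z$ such that, for all $x$,
\begin{align}\label{eq:estimator}
\E[g|x]=\tr\rho_xA\qquad\text{and}\qquad\Var[g|x]\leq\frac{\Var_{\rho_x}(A)}{1+\Lambda}\,.
\end{align}
Then $\pinfo(\cW_{BZ|X})=0$.
\end{lemma}

\begin{proof}
By adding constants, the hypothesis extends to all Hermitian $A$. If $\lambda\geq\lambda'$ are eigenvalues of $\rho_x$, then $y=\log(\lambda/\lambda')\leq\Lambda$, and the corresponding weight in $Q_{\rho_x}$ is $\lambda(1-e^{-y})/y\geq\lambda/(1+\Lambda)$. Hence
\begin{align}
Q_{\rho_x}(A)=(\tr\rho_xA)^2+Q_{\rho_x}\big(A-(\tr\rho_xA)\id\big)\geq(\tr\rho_xA)^2+\frac{\Var_{\rho_x}(A)}{1+\Lambda}\geq\E[g^2|x]\,.
\end{align}
Let $\rho=\sum_xp(x)\rho_x$, and let $\Delta=\sum_xv(x)\rho_x$ for a direction $v$. Concavity of $Q$ yields
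\begin{align}
2\tr\Delta A-Q_\rho(A)\leq2\sum_xv(x)\E[g|x]-\sum_xp(x)\E[g^2|x]\,.
\end{align}
By \eqref{eq:curv}, the right side is at most Charlie's curvature, and the maximum of the left side over $A$ is Bob's.
\end{proof}

We apply this to states that look maximally mixed to any fixed observable, apart from a short list of inputs. The definition is modelled on the description of classical extractors as samplers~\cite{zuckerman}.

\begin{definition}
Let $d\geq2$ and $K\geq1$. States $\{\rho_x\}_{x\in X}$ on $B=\mathbb C^d$ are $(n,K,\eps)$-randomizing if for each $k\leq n$ and each Hermitian $A$ on $B^k$ with $\|A\|\leq1$, there is a set $S\subseteq X$ with $|S|\leq K$ such that
\begin{align}\label{eq:rand}
\big|\tr A(\rho_{x^k}-\pi^{\otimes k})\big|\leq\eps\qquad\text{for all }x^k\in(X\setminus S)^k\,.
\end{align}
\end{definition}

To use Lemma~\ref{lem:estimator}, the error must be measured against the variance of $A$ instead of its norm. For $S\subseteq X$, put $c_S(x)=x$ if $x\in S$ and $c_S(x)=*$ otherwise.

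\begin{lemma}\label{lem:approx}
Let $\{\rho_x\}$ be $(n,K,\eps)$-randomizing with $0<\eps\leq\frac18$, and let $\rho_x\geq\theta\pi$ for some $\theta>0$. For each $k\leq n$ and Hermitian $A$ on $B^k$, there are a set $S$ with $|S|\leq(4nK)^k$ and a real function $F$ on $X^k$, depending only on $c_S(x_1),\dots,c_S(x_k)$, such that $|F|\leq\|A\|$ and
\begin{align}\label{eq:approx}
\big|\tr\rho_{x^k}A-F(x^k)\big|^2\leq49\,\eps\,\theta^{-n}\Var_{\rho_{x^k}}(A)\qquad\text{for all }x^k\in X^k\,.
\end{align}
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Write $\tau=\pi^{\otimes k}$, $A_0=A-(\tr\tau A)\id$ and $\nu=(\tr\tau A_0^2)^{1/2}$. We may assume $\nu>0$. The spectral projector $\Pi$ onto $|A_0|>\nu/\sqrt\eps$ satisfies $\tr\tau\Pi\leq\eps$. Let $S_0$ be the union of the sets that \eqref{eq:rand} provides for $\Pi$ and for $\sqrt\eps A_0(\id-\Pi)/\nu$, so that $|S_0|\leq2K$.

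Suppose first that no entry of $x^k$ lies in $S_0$. Put $\rho=\rho_{x^k}$, $b=\tr\rho A_0$ and $v=\Var_\rho(A)$. We have $\tr\rho\Pi\leq2\eps$ and
\begin{align}
b=\tr\rho A_0\Pi+\tr(\rho-\tau)A_0(\id-\Pi)-\tr\tau A_0\Pi\,.
\end{align}
Cauchy--Schwarz for the outer terms and \eqref{eq:rand} for the middle one give
\begin{align}
|b|\leq\sqrt{2\eps(v+b^2)}+2\sqrt\eps\,\nu\leq\sqrt{2\eps v}+\tfrac12|b|+2\sqrt\eps\,\nu\,.
\end{align}
Since $\rho\geq\theta^n\tau$, we also have
\begin{align}\label{eq:varlower}
v=\tr\rho(A_0-b\id)^2\geq\theta^n\nu^2\,.
\end{align}
Therefore $|b|\leq7\sqrt{\eps\theta^{-n}v}$, and we can set $F(x^k)=\tr\tau A$.

Otherwise let $j$ be the first position with $x_j\in S_0$, and consider the operator $A'=\tr_{B_j}[(\rho_{x_j}\otimes\id)A]$ on the other $k-1$ systems. The map $A\mapsto A'$ is unital and completely positive. Hence $\|A'\|\leq\|A\|$ and, by the Kadison--Schwarz inequality, $(A')^2\leq(A^2)'$. In the remaining product state, $A'$ thus has mean $\tr\rho_{x^k}A$ and variance at most $\Var_{\rho_{x^k}}(A)$. Define $F(x^k)$ by the induction hypothesis for $A'$. Finally, let $S$ be the union of $S_0$ and the sets belonging to the at most $2nK$ operators $A'$. Then $F$ has the required form, and $|S|\leq2K+2nK(4nK)^{k-1}\leq(4nK)^k$.
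\end{proof}

A hash lets Charlie estimate $F$, and an occasional look at the input lets him correct the remaining bias.

\begin{lemma}\label{lem:zero}
For each $n$ there is a constant $c_n$ with the following property. Let Bob's states on $\mathbb C^d$ be $(n,K,\eps)$-randomizing with $\rho_x\geq\theta\pi$, where $\eps,\theta>0$, and put $\Lambda=n\log(d/\theta)$. Let Charlie receive the output of $\hash(M)$ and, independently, the output of an erasure channel that reveals $x$ with probability $\alpha$. If
\begin{align}\label{eq:conditions}
98\,\eps\,(1+\Lambda)\leq(\alpha\theta)^n\qquad\text{and}\qquad M\geq(Kd/\theta)^{c_n}\,,
\end{align}
then $\pinfo(\cW^{\otimes n})=0$.
\end{lemma}

\begin{proof}
We verify \eqref{eq:estimator} for $\cW^{\otimes n}$, whose outputs satisfy $\rho_{x^n}\geq e^{-\Lambda}\id$. Given a traceless Hermitian $A$ on $B^n$, take $S$ and $F$ from Lemma~\ref{lem:approx} and put $N=|S|+1$. Since $N\leq2(4nK)^n$ and $Kd/\theta\geq2$, a suitable $c_n$ guarantees
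\begin{align}\label{eq:Mlarge}
M-1\geq2^{n+1}N^{2n+2}e^\Lambda(1+\Lambda)\,.
\end{align}
From one output $(h,h(x))$, Charlie computes
\begin{align}
\xi_y=\frac{M\,\mathbb I[h(y)=h(x)]-1}{M-1}\quad(y\in S)\,,\qquad\xi_*=1-\sum_{y\in S}\xi_y\,.
\end{align}
Given $x$, pairwise independence shows that $\xi_y$ has mean $\mathbb I[c_S(x)=y]$ for each $y\in S\cup\{*\}$. Its variance is at most $1/(M-1)$ for $y\in S$, and so at most $\zeta:=N^2/(M-1)\leq1$ in all cases. With $\xi^{(j)}$ computed from the $j$th use, define
\begin{align}
g_0=\sum_{y^n\in(S\cup\{*\})^n}F(y^n)\prod_{j=1}^n\xi^{(j)}_{y_j}\,,
\end{align}
where $F$ is read as a function of the symbols $c_S(x_j)$, extended by zero if necessary. The uses are independent given $x^n$, so $\E[g_0|x^n]=F(x^n)$ and each product has variance at most $(1+\zeta)^n-1\leq2^n\zeta$. Moreover, \eqref{eq:varlower} holds for all $x^n$ and gives $\|A\|^2\leq\tr A^2\leq e^\Lambda\Var_{\rho_{x^n}}(A)$. Adding standard deviations and using \eqref{eq:Mlarge}, we find
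\begin{align}\label{eq:half}
\Var[g_0|x^n]\leq N^{2n}2^n\zeta\,\|A\|^2\leq\frac{\Var_{\rho_{x^n}}(A)}{2(1+\Lambda)}\,.
\end{align}
Next let $g_1=\alpha^{-n}(\tr\rho_{x^n}A-F(x^n))$ if all $n$ inputs are revealed, and $g_1=0$ otherwise. By \eqref{eq:approx} its variance is at most $49\eps(\alpha\theta)^{-n}\Var_{\rho_{x^n}}(A)$, which by \eqref{eq:conditions} is at most the right side of \eqref{eq:half}. As $g_0$ and $g_1$ are independent given $x^n$, their sum satisfies \eqref{eq:estimator}.
\end{proof}

\section{Products of fingerprint states}\label{sec:finger}

Fix $n\geq1$ and $\gamma\in(0,\frac14)$. We first choose a power of two $m$, large in terms of $n$ and $\gamma$. We then choose an integer $s$, large in terms of $n$, $\gamma$ and $m$. The phrase ``for large $m$ and $s$'' always refers to this order. Put
\begin{align}
d=m^s\,,\qquad u=\frac m{\log m}\,,\qquad t=\Big\lfloor\frac m{(\log m)^3}\Big\rfloor\,.
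\end{align}
A string $\omega\in\{\pm1\}^m$ defines the unit vector $\ket{\phi_\omega}=m^{-1/2}\sum_i\omega_i\ket i$, as in quantum fingerprinting~\cite{bcww}. For an array $w=(\omega^1,\dots,\omega^s)$ of $s$ such strings, let
\begin{align}
\ket{\psi_w}=\ket{\phi_{\omega^1}}\otimes\dots\otimes\ket{\phi_{\omega^s}}\in\mathbb C^d\,.
\end{align}
We need two properties of these states. The first is that many copies have little entropy per copy. The vector $\ket{\psi_w}^{\otimes j}$ lies in a tensor product of $s$ symmetric subspaces, each of dimension $\binom{m+j-1}j$. For any distribution of $w$, therefore,
\begin{align}\label{eq:sym}
H\big(\E\,\psi_w^{\otimes j}\big)\leq\Gamma(j):=sj\log\frac{e(m+j)}j\,.
\end{align}
The function $\Gamma$, with $\Gamma(0)=0$, is concave. Since $\log(m/t)=O(\log\log m)$, for large $m$ we have
\begin{align}\label{eq:sym2}
\Gamma(j)\leq\gamma j\log d\qquad\text{for all real }j\geq t\,.
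\end{align}
The second property is that at most $n$ copies are very unlikely to overlap with a given small subspace.

\begin{lemma}\label{lem:tail}
The following holds for large $m$ and $s$. Let $w_1,\dots,w_n$ be independent uniform arrays, let $1\leq k\leq n$, and let $\ket\Psi=\ket{\psi_{w_{l_1}}}\otimes\dots\otimes\ket{\psi_{w_{l_k}}}$ for fixed, not necessarily distinct, $l_1,\dots,l_k\in[n]$. Then every projector $\Pi$ of rank at most $d^{k-\gamma}$ satisfies
\begin{align}
\Pr\big[\|\Pi\ket\Psi\|\geq s^{-2}\big]\leq e^{-us}\,.
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:A}. What matters is that the exponent $us$ is much larger than $t\log d$. It leaves room for a secret label so long that $t$ hashes of length $O(\log d)$ cannot exhaust it.

\section{Quantum Bob and classical Charlie}\label{sec:bob}

\begin{theorem}\label{thm:bob}
For every $n\geq1$ and $\delta\in(0,1)$ there are integers $t$ and $c$ such that, for infinitely many $d$, some cqc wiretap channel $\cW=\cW_{BZ|X}$ with $|B|=d$ and $|X|,|Z|\leq d^c$ satisfies
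\begin{align}
\pinfo(\cW^{\otimes n})=0\qquad\text{and}\qquad\p(\cW)\geq\tfrac1t\pinfo(\cW^{\otimes t})\geq(1-\delta)\log d\,.
\end{align}
\end{theorem}

Alice's input will consist of a label $a$ and a Pauli operator $U$, and Bob will receive a noisy fingerprint of $a$ rotated by $U$. If Alice keeps one random label for $t$ uses, Bob learns nearly $\log d$ per use about the rotations. Meanwhile, the label masks Charlie's hashes.

The noise comes from a small-bias set of Pauli operators, as in Ambainis and Smith~\cite{as}. Let $\mathcal P$ be the set of the $d^2$ Pauli strings on $\log_2d$ qubits. Draw $r=\lceil d^{3\gamma}\rceil$ elements $R_i\in\mathcal P$ independently and uniformly, and set
\begin{align}
\Phi(\cdot)=\frac{1-\gamma}r\sum_{i=1}^rR_i(\cdot)R_i+\gamma\tr[\,\cdot\,]\,\pi\,.
\end{align}
This channel is self-adjoint and unital. Each Pauli string other than $\id$ is an eigenvector, with eigenvalue $1-\gamma$ times an average of $r$ independent uniform signs. By Hoeffding's inequality, all these eigenvalues have modulus at most $d^{-\gamma}$, except with probability at most $2d^2\exp(-d^\gamma/2)$. For large $s$ we can fix a choice with this property. Then
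\begin{align}\label{eq:contract}
\tr\big[\Phi^{\otimes k}(A)^2\big]\leq d^{-2\gamma}\tr A^2\qquad\text{for all traceless Hermitian $A$ on $B^k$.}
\end{align}
Also, $\Phi$ applies a random Pauli string whose distribution has entropy at most $\log2+\log r+2\gamma\log d\leq6\gamma\log d$.

\begin{lemma}\label{lem:rand}
Let $L=\lfloor e^{us/(2n)}\rfloor$ and $X=[L]\times\mathcal P$. For large $m$ and $s$ there are arrays $w(1),\dots,w(L)$ such that the states $\rho_{(a,U)}=U\Phi(\psi_{w(a)})U$ are $(n,\,nd^{4n+2},\,4s^{-2})$-randomizing.
\end{lemma}

This is derived from Lemma~\ref{lem:tail} in Appendix~\ref{app:B}.

\begin{proof}[Proof of Theorem~\ref{thm:bob}]
Take $\gamma=\delta/10$ and give Bob the states of Lemma~\ref{lem:rand}. They satisfy $\rho_x\geq\theta\pi$ with $\theta=\gamma$. Give Charlie the channel of Lemma~\ref{lem:zero}, with $\alpha=\gamma/t$ and with $M$ the smallest power of two allowed by \eqref{eq:conditions}.

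In the first condition of \eqref{eq:conditions}, the left side is $O(1/s)$ for fixed $m$, while the right side does not depend on $s$. Hence $\pinfo(\cW^{\otimes n})=0$ for large $s$. Once $d\geq1/\gamma$, we have $\log M\leq c_n'\log d$ with $c_n'$ depending only on $n$. For large $m$ and $s$ this gives
\begin{align}\label{eq:budget}
t\log M\leq\frac{c_n'\,us}{\log m}\leq\log L\,.
\end{align}
With $m$ fixed, $\log|X|$ and $\log|Z|$ are $O(s)=O(\log d)$, which gives the bound on the alphabets.

For the lower bound, let $V=(U_1,\dots,U_t)$ be uniform on $\mathcal P^t$. Alice draws an independent uniform $a\in[L]$ and sends $(a,U_1),\dots,(a,U_t)$. Bob's average state is $\pi^{\otimes t}$. Given $V$, his state is unitarily equivalent to $\Phi^{\otimes t}(\E_a\psi_{w(a)}^{\otimes t})$, which has entropy at most $\Gamma(t)+6\gamma t\log d$ by \eqref{eq:mix} and \eqref{eq:sym}. By \eqref{eq:sym2},
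\begin{align}
I(V:B^t)\geq(1-7\gamma)\,t\log d\,.
\end{align}
The event that Charlie sees at least one input has probability at most $t\alpha=\gamma$, and it is independent of $V$, $a$ and the hash functions. On this event we bound his information by $H(V)=2t\log d$. Otherwise he has only the hashes. Their values have entropy at most $t\log M$. Given $V$ and the hash functions, this entropy is still at least $t\log M-\log2$, by \eqref{eq:hash} and \eqref{eq:budget}. Since the functions are independent of $V$,
\begin{align}
I(V:Z^t)\leq2\gamma t\log d+\log2\,.
\end{align}
The difference is at least $(1-10\gamma)t\log d$ for all large $s$.
\end{proof}

The private information is superadditive and non-negative, so it vanishes for fewer than $n$ uses as well. In the terminology of~\cite{tbr}, the first $n$ tensor powers of $\cW$ are all anti-less-noisy.

\section{Classical Bob and quantum Charlie}\label{sec:charlie}

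Exchanging the roles of the hash and the fingerprint gives large gaps for a quantum adversary.

\begin{theorem}\label{thm:charlie}
Let $n\geq1$ and $\delta\in(0,1)$. There are ccq wiretap channels $\cW=\cW_{YC|X}$ of each of the following three kinds.
\begin{enumerate}
\item[(a)] Channels with $\pinfo(\cW)\leq\delta\chi(\cW)$ and $\p(\cW)\geq(1-\delta)\chi(\cW)$, where $\chi(\cW)$ is arbitrarily large and $\log(|X||Y||C|)\leq c\chi(\cW)$ for a constant $c$ depending only on $\delta$.
\item[(b)] For each $R>0$, a channel with $\chi(\cW)=R$, $\pinfo(\cW^{\otimes n})\leq\delta$ and $\p(\cW)\geq R-\delta$.
\item[(c)] A channel with $|X|=|Y|=|C|=2$, $\pinfo(\cW^{\otimes n})=0$ and $\p(\cW)\geq(1-\delta)\chi(\cW)>0$.
\end{enumerate}
\end{theorem}

All three lower bounds use repetition, as do~\cite{srs,tbr}. The channel in (c) pairs a binary symmetric channel with a binary pure state channel, like the example of~\cite{tbr}, but with different parameters. The two upper bounds below are proved in Appendix~\ref{app:C}.

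\begin{lemma}\label{lem:ccq}
Let $X=[L]$ with $L=\lfloor e^{\gamma us}\rfloor$. For large $m$ and $s$ there are arrays $w(1),\dots,w(L)$ such that the channel $\cW$ with $\hash(d)$ to Bob and $x\mapsto\psi_{w(x)}$ to Charlie has $\pinfo(\cW)\leq10\gamma\log d$.
\end{lemma}

\begin{lemma}\label{lem:binary}
Fix $n$ and $\kappa\geq2$. On input $x\in\{\pm1\}$, let Bob receive $y\in\{\pm1\}$ with probability $\frac12(1+\kappa axy)$, and let Charlie receive $\sqrt{1-a^2}\ket0+ax\ket1$. Then $\pinfo(\cW^{\otimes n})=0$ for all sufficiently small $a>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:charlie}]
Let $\cW$ be the channel of Lemma~\ref{lem:ccq}. For large $m$ we have $L\geq d$, so \eqref{eq:hash} gives $\log d-\log2\leq\chi(\cW)\leq\log d$. For $\beta\in(0,1]$, let $\cW_\beta$ deliver each output of $\cW$ with probability $\beta$ and an erasure symbol otherwise. Then $\chi(\cW_\beta)=\beta\chi(\cW)$.

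Let Alice repeat a uniform $V\in[L]$ over $N=\lceil t/\beta\rceil$ uses of $\cW_\beta$. For either receiver, the number $T$ of delivered outputs is binomial with mean $\mu=N\beta\in[t,t+1]$ and $\E T^2\leq\mu(\mu+1)$. Put $\ell=\log L/\log d$. As $\ell\geq\gamma m/(2(\log m)^2)$, we have $(\mu+1)/\ell\leq\gamma$ for large $m$. Using \eqref{eq:hash} and $\min\{T,\ell\}\geq T-T^2/\ell$, we obtain
\begin{align}
I(V:Y^N)\geq\E\min\{T,\ell\}\log d-\log2\geq(1-\gamma)\mu\log d-\log2\,.
\end{align}
By \eqref{eq:sym}, concavity and \eqref{eq:sym2}, Charlie's information is $I(V:C^N)\leq\E\,\Gamma(T)\leq\Gamma(\mu)\leq\gamma\mu\log d$. Dividing the difference by $N$ gives, for large $s$ and all $\beta$,
\begin{align}\label{eq:beta}
\p(\cW_\beta)\geq(1-3\gamma)\beta\log d\geq(1-3\gamma)\chi(\cW_\beta)\,.
\end{align}
Since $\pinfo(\cW)\leq11\gamma\chi(\cW)$ for large $s$, the choices $\beta=1$ and $\gamma=\delta/11$ prove (a). The dimension bound holds because $m$ is fixed in terms of $\delta$, taking $n=1$ in Section~\ref{sec:finger}.

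For (b), take $\beta=R/\chi(\cW)$, which is at most one for large $s$. The erasure patterns of the two receivers have the same distribution and are independent of the input. Hence every encoding for $\cW_\beta^{\otimes n}$ achieves $\E_D[I(V:Y_D)-I(V:C_D)]$, where $D\subseteq[n]$ is the random set of delivered positions and $Y_D,C_D$ are outputs of $\cW$. The bracket vanishes for empty $D$, is at most $\pinfo(\cW)$ for $|D|=1$, and is at most $|D|\chi(\cW)\leq|D|(|D|-1)\chi(\cW)$ otherwise. Thus
\begin{align}
\pinfo(\cW_\beta^{\otimes n})\leq n\beta\,\pinfo(\cW)+n^2\beta^2\chi(\cW)\leq11n\gamma R+\frac{n^2R^2}{\chi(\cW)}\,.
\end{align}
Together with \eqref{eq:beta}, this proves (b) for small $\gamma$ and large $m$ and $s$.

For (c), take the channel of Lemma~\ref{lem:binary} with $a^2=1/(N\kappa^3)$ for a large integer $N$, and repeat a uniform bit $V$ over $N$ uses. Put $b=\kappa a$ and $\chi=\chi(\cW)$. Then $Nb^2=1/\kappa$, and Pinsker's inequality gives $\chi\geq b^2/2$, so $N\chi\geq1/(2\kappa)$. By Parseval's identity, Bob's output distribution $p$ satisfies
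\begin{align}
N\log2-H(Y^N)\leq\log\Big(2^N\sum_{y^N}p(y^N)^2\Big)=\log\sum_{j\text{ even}}\binom Njb^{2j}\leq\log\cosh(Nb^2)\leq\frac1{2\kappa^2}\,.
\end{align}
Since $H(Y^N|V)=N(\log2-\chi)$, it follows that $I(V:Y^N)\geq(1-1/\kappa)N\chi$. Charlie's average state has rank two, and its smaller non-zero eigenvalue is $\frac12(1-(1-2a^2)^N)\leq\kappa^{-3}$. So $I(V:C^N)\leq h_2(\kappa^{-3})$, and
\begin{align}
\p(\cW)\geq\big(1-\kappa^{-1}-2\kappa\,h_2(\kappa^{-3})\big)\chi\,.
\end{align}
The factor tends to one as $\kappa\to\infty$.
\end{proof}

\section{Discussion}

With only one quantum party and no entangled inputs, no fixed number of channel uses approximates the private capacity to within a universal additive or multiplicative constant. The gap can be almost all of Bob's non-private capacity, whichever receiver is quantum.

The gaps in Theorem~\ref{thm:bob} and Theorem~\ref{thm:charlie}(a) are also proportional to $\log|X|$, but with small constants. The constant cannot exceed $\frac12$. Indeed, $I(V:B^n)-I(V:C^n)$ is at most $\sum_iI(X_i:B_i)$, and it is also at most $I(V:X^n|C^n)\leq\sum_iH(X_i|C_i)$. Adding the two bounds gives $2\p(\cW)\leq\log|X|+\pinfo(\cW)$. We do not know the optimal constant.

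Two further questions remain. The channels of Theorem~\ref{thm:charlie}(c) have very small capacity, and we have not determined whether ccq channels with $\pinfo$ exactly zero can have unbounded private capacity. Also, Charlie does not hold the full environment in our examples, so Theorem~\ref{thm:bob} does not settle the corresponding question for a channel and its complement.

\appendix

\section{Overlap of fingerprints with a small subspace}\label{app:A}

We prove Lemma~\ref{lem:tail}. Suppose that the event $\mathcal E=\{\|\Pi\ket\Psi\|\geq s^{-2}\}$ has probability larger than $e^{-us}$, and let $\rho=\E[\Psi|\mathcal E]$. We derive incompatible bounds on $H(\rho)$. The lower bound is a chain rule argument of the kind used in~\cite{dw}. The upper bound is a quantum blowing-up argument (compare~\cite{ow,bt}), based on the known approximation of a product state by a polynomial of low degree~\cite{am,gjl}.

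Regroup the tensor factors as $\ket\Psi=\ket{\Psi_1}\otimes\dots\otimes\ket{\Psi_s}$, where site $i$ consists of the $i$th fingerprint of each of the $k$ factors. Each site has dimension $m^k$. The vector $\ket{\Psi_i}$ is determined by the string $z_i\in\{\pm1\}^{nm}$ that collects the $i$th strings of $w_1,\dots,w_n$.

\subsection{Lower bound on the entropy}

Condition on $\mathcal E$. Let $q_i$ be the distribution of $z_i$ given $z_1,\dots,z_{i-1}$, let $D_i$ be its relative entropy with respect to the uniform distribution, and let $\sigma_i$ be the average of $\Psi_i$ under $q_i$. The first $i-1$ sites can be prepared from $z_1,\dots,z_{i-1}$. The chain rules and data processing therefore give
\begin{align}\label{eq:chain}
H(\rho)\geq\sum_{i=1}^s\E H(\sigma_i)\qquad\text{and}\qquad\sum_{i=1}^s\E D_i=-\log\Pr[\mathcal E]<us\,.
\end{align}
Let $\sigma$ be the average of $\Psi_i$ under the uniform distribution. For independent uniform strings, comparison with Gaussian moments gives $\E\langle\phi_\omega|\phi_{\omega'}\rangle^{2j}\leq(2j-1)!!\,m^{-j}$. Multiplying over the distinct indices among $l_1,\dots,l_k$ yields $\tr\sigma^2\leq(2k/m)^k$, so $H(\sigma)\geq k\log(m/2k)$.

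Marton's inequality~\cite{marton} states that a distribution on $\{\pm1\}^N$ with relative entropy $D$ from the uniform one can be coupled to it with expected Hamming distance at most $\sqrt{ND/2}$. Changing $j$ signs of $z_i$ moves $\ket{\Psi_i}$ by at most $2k\sqrt{j/m}$ in norm. With Jensen's inequality, this gives
\begin{align}
\tfrac12\|\sigma_i-\sigma\|_1\leq2k\Big(\frac{nD_i}{2m}\Big)^{1/4}\,.
\end{align}
Combining \eqref{eq:fannes}, \eqref{eq:chain} and Jensen's inequality once more, we obtain for large $m$ and all $s$
\begin{align}\label{eq:Hlower}
\frac{H(\rho)}s\geq k\log\frac m{2k}-2k^2\Big(\frac n{2\log m}\Big)^{1/4}\log m-\log2\geq\Big(k-\frac\gamma2\Big)\log m\,.
\end{align}

\subsection{Upper bound on the entropy}

Let $j=\lceil s^{2/3}\rceil$. Let $\mathcal K$ be the span of all vectors obtained from the range of $\Pi$ by applying an operator that acts on at most $j$ sites. Then $\dim\mathcal K\leq(sm^{2k})^jd^{k-\gamma}$. With $T_j$ the Chebyshev polynomial of degree $j$, put
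\begin{align}
q(y)=T_j\Big(\frac{s+1-2y}{s-1}\Big)\Big/\,T_j\Big(\frac{s+1}{s-1}\Big)\,.
\end{align}
The denominator is at least $\frac12\big(\frac{\sqrt s+1}{\sqrt s-1}\big)^j\geq\frac12e^{2j/\sqrt s}$. Hence $q(0)=1$ and $|q|\leq2e^{-2j/\sqrt s}$ on $[1,s]$.

Fix an outcome in $\mathcal E$. The operator $G=\sum_i(\id-\Psi_i)$ has spectrum in $\{0,\dots,s\}$, and its kernel is spanned by $\ket\Psi$. Thus $\|q(G)-\Psi\|\leq2e^{-2j/\sqrt s}$. Since $q(G)$ is a sum of operators on at most $j$ sites, the vector $q(G)\Pi\ket\Psi/\|\Pi\ket\Psi\|^2$ lies in $\mathcal K$. Its distance from $\ket\Psi=\Psi\Pi\ket\Psi/\|\Pi\ket\Psi\|^2$ is at most $\eta:=2s^2\exp(-2s^{1/6})$.

The space $\mathcal K$ does not depend on the outcome. So $\rho$ is within trace distance $\eta$ of a state supported on $\mathcal K$, and \eqref{eq:fannes} gives
\begin{align}
H(\rho)\leq\log\dim\mathcal K+\eta k\log d+\log2\leq(k-\gamma)s\log m+o(s)\,.
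\end{align}
The error term is uniform in $\Pi$, $k$ and the indices. For large $s$ this contradicts \eqref{eq:Hlower}.\qed

\section{Randomizing states for quantum Bob}\label{app:B}

We prove Lemma~\ref{lem:rand}. Draw $w(1),\dots,w(L)$ independently and uniformly. For $k\leq n$ and $a^k\in[L]^k$, write $\ket{\Psi_{a^k}}=\bigotimes_j\ket{\psi_{w(a_j)}}$. Given a Hermitian $A$ on $B^k$ with $\|A\|\leq1$, call the tuple $a^k$ bad for $A$ if
\begin{align}\label{eq:bad}
\big|\tr A\big(\Phi^{\otimes k}(\Psi_{a^k})-\pi^{\otimes k}\big)\big|>2s^{-2}\,.
\end{align}
The trace equals $\tr A'\Psi_{a^k}$ for $A'=\Phi^{\otimes k}(A)-(\tr\pi^{\otimes k}A)\id$. We have $\|A'\|\leq2$, and $\tr(A')^2\leq d^{k-2\gamma}$ by \eqref{eq:contract}. The spectral projector $\Pi$ onto $|A'|>s^{-2}$ therefore has rank at most $s^4d^{k-2\gamma}\leq d^{k-\gamma}$ for large $s$. Since
\begin{align}
|\tr A'\Psi_{a^k}|\leq s^{-2}+2\|\Pi\ket{\Psi_{a^k}}\|^2\,,
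\end{align}
Lemma~\ref{lem:tail} shows that a given tuple is bad for a given $A$ with probability at most $e^{-us}$. This includes tuples with repeated entries.

Call two tuples disjoint if they have no label in common. Pairwise disjoint tuples are bad independently. For each $k\leq n$, fix an $s^{-2}$-net, in operator norm, of the unit ball of Hermitian operators on $B^k$. By the volume bound, it can be chosen with at most $(3s^2)^{K_0}$ elements, where $K_0=d^{2n}$. The probability that some element of some net has $K_0$ pairwise disjoint bad tuples is at most
\begin{align}
n\big(3s^2L^ne^{-us}\big)^{K_0}\leq n\big(3s^2e^{-us/2}\big)^{K_0}<1
\end{align}
for large $s$. Fix arrays for which this does not happen.

For an element of a net, take a maximal family of pairwise disjoint bad tuples. It involves at most $nK_0$ labels, and every bad tuple contains one of them. Passing to the nearest element of the net changes the trace in \eqref{eq:bad} by at most $2s^{-2}$. So for every Hermitian $A$ in the unit ball, the left side of \eqref{eq:bad} is at most $4s^{-2}$ on all tuples that avoid a certain set of at most $nK_0$ labels.

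Apply this to the $d^{2k}$ conjugates of $A$ by operators $U_1\otimes\dots\otimes U_k$ with $U_j\in\mathcal P$, and let $S_0$ be the union of the resulting sets of labels. Then $S=S_0\times\mathcal P$ has at most $nd^{4n+2}$ elements and satisfies \eqref{eq:rand} with $\eps=4s^{-2}$.\qed

\section{Upper bounds for quantum Charlie}\label{app:C}

\subsection{Hashes against fingerprints}

We prove Lemma~\ref{lem:ccq}. Draw the arrays independently and uniformly. In an ordered list of $\ell\leq d^{1-\gamma}$ distinct inputs, call a position bad if its vector has a projection of norm at least $s^{-2}$ onto the span of the earlier vectors. By Lemma~\ref{lem:tail} with $n=k=1$, this has probability at most $e^{-us}$ conditionally on the earlier vectors. The probability that some list has at least $2\gamma\ell$ bad positions is thus at most
\begin{align}
\sum_{\ell\geq1}\big(2Le^{-2\gamma us}\big)^\ell<1
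\end{align}
for large $s$. Fix arrays for which there is no such list. A measurement in the Gram--Schmidt basis of a list then identifies a uniformly random member with probability at least $(1-2\gamma)(1-s^{-4})\geq1-3\gamma$. By Holevo's bound and Fano's inequality, the uniform mixture of the states in the list has entropy at least $(1-3\gamma)\log\ell-\log2$.

For an input distribution $q$, put $\lambda(q)=\min\{\log d,-\log\max q\}$ and $\ell=\lfloor\min\{d^{1-\gamma},1/\max q\}\rfloor$. As $\max q\leq1/\ell$, the distribution $q$ is a mixture of uniform distributions on sets of size $\ell$. Concavity of the entropy for Charlie, and \eqref{eq:hash} for Bob, give
\begin{align}\label{eq:both}
\min\{I(X:Y)_q,\,I(X:C)_q\}\geq\lambda(q)-4\gamma\log d-2\log2\,.
\end{align}

Now let $p$ be arbitrary, and divide its support into classes according to the value of $\min\{\lfloor-\log p(x)\rfloor,\lceil\log d\rceil\}$. Conditioning on the class changes either mutual information by at most $\log(2+\log d)$. Let $q$ be the conditional distribution on one class, and note that both mutual informations are always at most $\log d$.

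In every class but the last, the probabilities differ by at most a factor $e$. Such a class has at most $e/\max q$ elements, so both mutual informations are at most $\lambda(q)+1$. In the last class, $p(x)\leq1/d$. If its total probability is at least $1/\log d$, then both mutual informations are at most $\log d\leq\lambda(q)+\log\log d$. Otherwise this class contributes at most one to either conditional mutual information. Together with \eqref{eq:both}, we obtain uniformly in $p$
\begin{align}
|f_\cW(p)|\leq4\gamma\log d+O(\log\log d)\leq5\gamma\log d
\end{align}
for large $s$. The claim follows from $\pinfo(\cW)\leq2\max|f_\cW|$.\qed

\subsection{The binary channel}

We prove Lemma~\ref{lem:binary} by comparing curvatures. The argument exploits the singularity of the entropy near a pure state, a mechanism studied for quantum capacities in~\cite{siddhu}. Let $p$ have full support on $\{\pm1\}^n$, and let $v$ be a direction, so that $\sum_xv(x)=0$. For $I\subseteq[n]$ put $\hat v(I)=\sum_xv(x)\prod_{i\in I}x_i$, and let
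\begin{align}
\Sigma=\sum_{I\neq\emptyset}a^{2|I|}\hat v(I)^2\,.
\end{align}
Bob's output distribution moves in the direction $2^{-n}\sum_I(\kappa a)^{|I|}\hat v(I)\prod_{i\in I}y_i$. For small $a$, each of his outputs has probability at least $2^{-n-1}$. By Parseval's identity, his curvature is at most $2\kappa^{2n}\Sigma$.

Charlie's $2^n$ output vectors form a basis, so his average state $\sigma$ has full rank. Let $\Delta$ be the direction in which it moves, and let $\ket I$ be the basis vector with ones in the positions $I$. The vector
\begin{align}
\ket z:=\Delta\ket\emptyset=\sum_{I\neq\emptyset}(1-a^2)^{n-|I|/2}a^{|I|}\hat v(I)\ket I
\end{align}
is orthogonal to $\ket\emptyset$, and $\|z\|^2\geq\Sigma/2$ for small $a$. The operator $A=\ket z\bra\emptyset+\ket\emptyset\bra z$ satisfies $\tr\Delta A=2\|z\|^2$ and $Q_{\ket\emptyset\bra\emptyset}(A)=0$.

As $a\to0$, the state $\sigma$ tends to $\ket\emptyset\bra\emptyset$ uniformly in $p$. The form $Q$ is quadratic in $A$ and uniformly continuous on compact sets. Hence $Q_\sigma(A)\leq\kappa^{-2n}\|z\|^2$ for all $p$ and $v$ once $a$ is small enough. Inserting $2\kappa^{2n}A$ into \eqref{eq:curv} gives
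\begin{align}
J_\sigma(\Delta)\geq8\kappa^{2n}\|z\|^2-4\kappa^{2n}\|z\|^2\geq2\kappa^{2n}\Sigma\,.
\end{align}
Charlie's curvature is thus at least Bob's, so $f_{\cW^{\otimes n}}$ is convex and $\pinfo(\cW^{\otimes n})=0$.\qed

\end{document}
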